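\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sH}{\mathcal H}
\newcommand{\sE}{\mathcal E}
\newcommand{\sM}{\mathcal M}
\newcommand{\sS}{\mathcal S}
\newcommand{\sfL}{\mathsf L}
\newcommand{\labs}{\mathsf L_{\mathrm{abs}}}
\newcommand{\hh}{\mathsf h}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Rset}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Optimal Class-Independent Consistency Bounds for\\ Score-Based Multi-Class Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain at a cost $c$ is commonly trained with a cross-entropy score-based surrogate loss $\sfL_\mu$. For $\mu>1$, which covers the generalized cross-entropy and the mean absolute error, the $\sH$-consistency bounds of Mao, Mohri and Zhong contain a factor $(n+1)^{\mu-1}$, where $n$ is the number of classes. We show that, under the same assumptions, this factor can be replaced by $2^{\mu-1}$ for $\mu\in(1,2)$ and by $2+\frac1{1-c}$ for $\mu\ge2$. We then determine the best possible bound. For $\mu\ge2$ we compute it exactly. For $\mu<2$ we find its exact leading constant, and we give an explicit bound that is within a factor of $10$ of it for all $\mu$, $n$, $c$ and all error levels. The upper bounds extend to standard classification and to deferral with multiple experts. For scores confined to $[-\Lambda,\Lambda]$ and $\mu\in[1,2)$, they hold with an additive term of order $ne^{-2\Lambda}$, which we prove to be unavoidable.
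\end{abstract}

\section{Introduction}

When a wrong answer is more expensive than no answer, a classifier should be allowed to abstain. A diagnostic system can order a further test, and a product classifier can pass an item to a human annotator. Such systems often choose among hundreds or thousands of labels. They are trained by minimizing a surrogate loss, since the abstention loss is hard to optimize. Does the guarantee offered by the surrogate have to weaken as the number of labels grows?

The study of abstention goes back to \citet{chow}. \citet{bw} analyzed surrogates for confidence-based rules, and \citet{cdm} proposed learning a rejector together with the predictor. For multi-class problems, \citet{ms} introduced the \emph{score-based formulation}, in which abstention is an extra label with its own score, and proved that a logistic surrogate is Bayes-consistent. \citet{cao22} extended this to other base losses, including the generalized cross-entropy of \citet{zs}. Appendix~\ref{app:related} discusses further work.

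Our starting point is the main theorem of \citet{source}, which gives non-asymptotic \emph{$\sH$-consistency bounds} for a family $\sfL_\mu$, $\mu\ge0$, containing these surrogates. For $\mu>1$ the bounds contain the factor $(n+1)^{\mu-1}$, and the authors use it to explain the poor performance of $\mu=1.7$ on CIFAR-100. The same factor appears in standard classification \citep{ce} and in later bounds for learning to defer \citep{real,duy}.

We show that this growth with $n$ comes from the analysis and not from the losses. The earlier proof improves a hypothesis by moving softmax mass between two labels. The gain depends on the largest softmax value, which can be as small as $1/(n+1)$. However, it is enough to make this move at the \emph{best} score vector with a given wrong prediction. We compute that vector and find that its largest softmax value is bounded below in terms of the conditional probabilities alone.

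Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} contains the new bounds, their optimality and their extension to general costs. Section~\ref{sec:bounded} treats bounded scores, and Section~\ref{sec:finite} gives finite sample guarantees. Our contributions are as follows.
\begin{itemize}
\item $\sH$-consistency bounds for all $\mu>1$ that stay bounded as $n\to\infty$ and are never worse than the previous ones (Theorem~\ref{thm:main}).
\item For $\mu<2$, lower bounds that match up to an absolute constant, and the exact leading constant (Theorems~\ref{thm:lower} and~\ref{thm:const}).
\item For $\mu\ge2$, the exact optimal bound (Theorem~\ref{thm:exact}).
\item Extensions to general costs and to hypothesis sets that are not complete (Theorems~\ref{thm:general} and~\ref{thm:bounded}).
\end{itemize}

\section{Preliminary}
\label{sec:prelim}

Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\dots,n\}$, $n\ge2$, the label set. Given a distribution on $\mathcal X\times\mathcal Y$, we write $p(x)$ for the vector of conditional label probabilities at $x$.

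\paragraph{Score-Based Abstention Formulation}
A hypothesis $h\in\sH$ assigns scores $h(x,1),\dots,h(x,n+1)$ to $x$. Its prediction $\hh(x)$ is an index of highest score, with a fixed rule for ties, and $n+1$ means abstention. For a cost $c\in(0,1)$, the abstention loss is
\[
\labs(h,x,y)=\one_{\hh(x)\ne y}\one_{\hh(x)\ne n+1}+c\,\one_{\hh(x)=n+1}.
\]
Let $s_h(x,k)=e^{h(x,k)}/\sum_{l=1}^{n+1}e^{h(x,l)}$. The cross-entropy score-based surrogates are
\[
\sfL_\mu(h,x,y)=\ell_\mu(h,x,y)+(1-c)\,\ell_\mu(h,x,n+1),
\qquad
\ell_\mu(h,x,k)=\frac{1-s_h(x,k)^{\mu-1}}{\mu-1},
\]
for $\mu\ge0$, with $\ell_1=-\log s_h$. The range $\mu\in(1,2)$ gives the generalized cross-entropy and $\mu=2$ the mean absolute error. Except in Section~\ref{sec:bounded}, we assume as in \citet{source} that $\sH$ is \emph{symmetric and complete}. Together, these two conditions say that $\{h(x,\cdot):h\in\sH\}=\Rset^{n+1}$ for every $x$.

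\paragraph{Minimizability Gaps}
For a loss $\sfL$, let $\sE_\sfL(h)$ be the expected loss and $\sE^*_\sfL(\sH)$ its infimum over $\sH$. The minimizability gap is $\sM_\sfL(\sH)=\sE^*_\sfL(\sH)-\E_x\big[\inf_{h\in\sH}\E_{y\mid x}\sfL(h,x,y)\big]$. We only consider hypotheses of finite expected loss, and we abbreviate
\[
\Delta_\sfL(h)=\sE_\sfL(h)-\sE^*_\sfL(\sH)+\sM_\sfL(\sH).
\]

\paragraph{$\sH$-Consistency Bounds}
We call a non-decreasing concave function $\Gamma\colon[0,\infty)\to[0,\infty)$ \emph{admissible} if
$\Delta_{\labs}(h)\le\Gamma(\Delta_{\sfL_\mu}(h))$
for all $h\in\sH$ and all distributions. Such an inequality is an $\sH$-consistency bound \citep{ammz}. The pointwise infimum of all admissible functions is admissible. We call it the \emph{optimal bound} and denote it by $\Gamma^*_\mu$. Theorem~1 of \citet{source} states that the following function is admissible:
\begin{equation}
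\label{eq:old}
\Gamma^{\rm old}_\mu(\e)=
\begin{cases}
\sqrt{(2-c)2^\mu(2-\mu)\e}&\mu\in[0,1)\\
\sqrt{2(2-c)(n+1)^{\mu-1}\e}&\mu\in[1,2)\\
(\mu-1)(n+1)^{\mu-1}\e&\mu\ge2.
\end{cases}
\end{equation}

\section{Class-independent bounds for score-based surrogates}
\label{sec:main}

We first state the new bounds, then show that they are optimal, and finally extend them to general costs. Throughout, we write
\[
K=n+1,\qquad W=2-c,\qquad b=1-c.
\]

\subsection{$\sH$-Consistency Bounds}

\begin{theorem}[\textbf{Class-independent $\sH$-consistency bounds}]
\label{thm:main}
Let $\sH$ be symmetric and complete. For every distribution and every $h\in\sH$,
\[
\sE_{\labs}(h)-\sE^*_{\labs}(\sH)+\sM_{\labs}(\sH)
\le\Gamma_\mu\big(\sE_{\sfL_\mu}(h)-\sE^*_{\sfL_\mu}(\sH)+\sM_{\sfL_\mu}(\sH)\big),
\]
where
\[
\Gamma_\mu(\e)=
\begin{cases}
\sqrt{2^\mu(2-\mu)W\e}&\mu\in[0,1]\\[2pt]
\sqrt{2^\mu(2-\mu)W\e+\Theta_\mu(\e)^2}&\mu\in(1,2)\\[2pt]
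\dfrac{\mu-1}{1-\lambda_\mu}\,\e&\mu\ge2.
\end{cases}
\]
Here, with $\kappa=\min\{K,2W/b\}$,
\[
\Theta_\mu(\e)=\min\Big\{\kappa^{\mu-1}\e,\ \big((2W)^{\mu-1}\e\big)^{1/\mu},\ \sqrt{2^\mu(\mu-1)W\e}\Big\},
\quad
\lambda_\mu=\max_{k\in\{1,\dots,K\}}\frac{\min\{k-1,W/b\}}{k^{\mu-1}}.
\]
In particular,
\begin{equation}
\label{eq:simple}
\Gamma_\mu(\e)\le
\begin{cases}
\sqrt{2^\mu W\e}&\mu\in(1,2)\\
(\mu-1)\min\{K,\,1+W/b\}\,\e&\mu\ge2\\
\frac{(\mu-1)^2}{\mu-2}\,\e&\mu>2.
\end{cases}
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:main}. For $\mu\le1$ the bound is that of \citet{source}, and we include it because its optimality is studied below. For $\mu>1$, \eqref{eq:simple} replaces the factor $(n+1)^{\mu-1}$ in \eqref{eq:old} by $2^{\mu-1}$ if $\mu<2$, and by $\min\{n+1,2+\frac1{1-c}\}$ if $\mu\ge2$. The full bound gains a further factor $2-\mu$ in its leading term, so it becomes linear near zero as $\mu\uparrow2$.

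Table~\ref{tab} evaluates the bounds in the CIFAR-100 setting of \citet{source}. Since the guarantee for $\mu=1.7$ does not deteriorate with $n$, the behavior observed there is not explained by a class dependence of the consistency bound.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
$\mu$&Bound \eqref{eq:old}&Theorem~\ref{thm:main}&$\Gamma^*_\mu(\e)$ as $\e\to0$\\
\midrule
$1.7$&$\sqrt{93.6\,\e}$&$\le\sqrt{1.81\,\e+7.85\,\e^2}$&$\sqrt{1.66\,\e}$\\
$2$&$101\,\e$&$3\,\e$&$3\,\e$\\
$3$&$20402\,\e$&$\frac83\,\e$&$\frac83\,\e$\\
\bottomrule
\end{tabular}
\caption{Bounds for $n=100$ and $c=0.15$. Decimals are rounded.}
\label{tab}
\end{table}

\subsection{Analysis of Optimality}

In this subsection $\sH$ is symmetric and complete, and $n\ge2$ and $c\in(0,1)$ are arbitrary. The results depend on an effective number of classes,
\[
N=\min\Big\{n,\frac1{1-c}\Big\}.
\]
The reason is that at most $N$ labels can be as good as abstaining at any input.

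\begin{theorem}[\textbf{Optimality at all error levels}]
\label{thm:lower}
For all $\mu\in[0,2)$ and $\e\ge0$,
\[
\tfrac1{10}\min\{1,\Gamma_\mu(\e)\}\le\Gamma^*_\mu(\e)\le\min\{1,\Gamma_\mu(\e)\}.
\]
For $\mu\in(1,2)$, the optimal bound equals, up to absolute constant factors,
\[
\min\Big\{1,\ \sqrt{(2-\mu)\e}+\min\big\{N^{\mu-1}\e,\ \e^{1/\mu}\big\}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Exact results require knowing the worst conditional distributions. For a real $r\in[1,n]$, let $p^r$ be the probability vector whose first $\lfloor r\rfloor$ entries equal $1/r$, with any remaining mass on the next entry. Set
\[
w^r=(p^r,b)\in\Rset^{n+1},\qquad I=\{1,\dots,\lfloor N\rfloor\}\cup\{N\}.
\]

\begin{theorem}[\textbf{Exact leading constant for $\mu<2$}]
\label{thm:const}
Let $\mu\in[0,2)$ and $\alpha=\frac1{2-\mu}$. Then $\lim_{\e\downarrow0}\Gamma^*_\mu(\e)^2/\e=C_\mu$, where
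\[
C_\mu=4(2-\mu)\max_{r\in I\setminus\{1\}}\frac1r\Big(\lfloor r\rfloor+(r-\lfloor r\rfloor)^\alpha+(br)^\alpha\Big)^{\mu-1}.
\]
If $c\le\frac12$, then $C_\mu=4(2-\mu)(1-c)\big(2+(\frac c{1-c})^\alpha\big)^{\mu-1}$ for every $n$.
\end{theorem}

The proof is in Appendix~\ref{app:const}. This sharpens \eqref{eq:old} near zero even for the logistic loss, where $C_1=\max\{4(1-c),2\}$ replaces $2(2-c)$. For $\mu\ge2$ we obtain the whole function $\Gamma^*_\mu$.

\begin{theorem}[\textbf{Exact optimal bound for $\mu\ge2$}]
\label{thm:exact}
Let $\mu\ge2$. Then $\Gamma^*_\mu$ is the smallest non-negative, non-decreasing, concave function whose graph lies on or above the finitely many points
\begin{equation}
\label{eq:points}
\bigg(\frac1{\mu-1}\Big[\frac1r-\max_{S\ni j}\frac{\sum_{k\in S}w^r_k}{|S|^{\mu-1}}\Big],\ \ \frac1r-w^r_j\bigg),
\qquad r\in I,\quad 1\le j\le n+1,
\end{equation}
where $S$ ranges over subsets of $\{1,\dots,n+1\}$. If $n\ge1+\frac1{1-c}$, then $\Gamma^*_\mu$ does not depend on $n$ and coincides with $\Gamma_\mu$ near zero. For the mean absolute error with $c\le\frac25$ and $n\ge3$,
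\[
\Gamma^*_2(\e)=\min\Big\{3\e,\ \frac{3\e+1-c}2,\ 1\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}.

\subsection{General Costs}

The upper bounds use little of the structure of abstention. Consider any number $K\ge2$ of actions, each with a score $h(x,k)$ and a cost $c_k(x,y)\in[0,1]$. Define the target and surrogate losses
\[
\sfL^{\rm cost}(h,x,y)=c_{\hh(x)}(x,y),
\qquad
\sfL^{\rm cost}_\mu(h,x,y)=\sum_{k=1}^K\big(1-c_k(x,y)\big)\ell_\mu(h,x,k),
\]
and let $w_k(x)=1-\E_{y\mid x}[c_k(x,y)]$.

\begin{theorem}[\textbf{$\sH$-consistency bounds for general costs}]
\label{thm:general}
Let $W,b>0$. Suppose that, for all $x$, we have $\{h(x,\cdot):h\in\sH\}=\Rset^K$, $\sum_kw_k(x)\le W$ and $\max_kw_k(x)\ge b$. Then
$\Delta_{\sfL^{\rm cost}}(h)\le\Gamma_\mu(\Delta_{\sfL^{\rm cost}_\mu}(h))$
for all $h\in\sH$, where $\Gamma_\mu$ is defined as in Theorem~\ref{thm:main} with these $K$, $W$ and $b$. The estimates \eqref{eq:simple} also hold.
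\end{theorem}

This is proved together with Theorem~\ref{thm:main}. Standard classification is the case $K=n$, $W=1$, $b=1/n$. For the generalized cross-entropy we obtain $\sqrt{2^\mu\e}$ in place of the bound $\sqrt{2n^{\mu-1}\e}$ of \citet{ce}.

Deferral to $J$ experts with the surrogates of \citet{multi} is the case $K=n+J$, $W=1+J$, $b=1/n$. We obtain $\sqrt{2^\mu(1+J)\e}$ for $\mu\in(1,2)$. For $\mu>2$ we obtain a linear bound that depends on neither $n$ nor $J$. Taking $J=1$ covers abstention with an input-dependent cost.

\section{Hypothesis sets with bounded scores}
\label{sec:bounded}

Completeness allows the softmax to concentrate on a few labels, however large $n$ is. The next theorem shows how much of this freedom is needed.

\begin{theorem}[\textbf{Bounded scores}]
\label{thm:bounded}
Let $\mu\in[1,2)$ and $\Lambda>0$, and suppose that $\{h(x,\cdot):h\in\sH\}=[-\Lambda,\Lambda]^{n+1}$ for all $x$. For every distribution and every $h\in\sH$,
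\[
\Delta_{\labs}(h)\le\Gamma_\mu\big(\tfrac32\Delta_{\sfL_\mu}(h)\big)+(2-c)(n+1)e^{-2\Lambda}.
\]
Conversely, if $0<t<\min\{\frac14,\frac{n-2}8e^{-2\Lambda}\}$, there are a distribution and hypotheses in $\sH$ with $\Delta_{\labs}(h)=t$ and $\Delta_{\sfL_\mu}(h)$ arbitrarily small.
\end{theorem}

The proof is in Appendix~\ref{app:bounded}. For $n\ge3$ and a small $\eta>0$, a score range $\Lambda=\frac12\log(n/\eta)+O(1)$ is therefore necessary and sufficient to bring the additive term below $\eta$.

\section{Finite sample guarantees}
\label{sec:finite}

Let $\mu>1$, so that $\sfL_\mu$ takes values in $[0,\frac{2-c}{\mu-1}]$. Let $\widehat h$ minimize the empirical surrogate loss over a symmetric and complete $\sH$, on an i.i.d.\ sample of size $m$. Let $\mathfrak R_m$ be the Rademacher complexity of $\{\sfL_\mu(h,\cdot,\cdot):h\in\sH\}$. By the usual uniform convergence argument \citep[Section~6]{source}, with probability at least $1-\delta$,
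\[
\sE_{\sfL_\mu}(\widehat h)-\sE^*_{\sfL_\mu}(\sH)\le\e_m:=4\mathfrak R_m+\frac{2(2-c)}{\mu-1}\sqrt{\frac{\log(2/\delta)}{2m}}.
\]
On this event, Theorem~\ref{thm:main} gives
\[
\sE_{\labs}(\widehat h)-\sE^*_{\labs}(\sH)\le\Gamma_\mu\big(\e_m+\sM_{\sfL_\mu}(\sH)\big)-\sM_{\labs}(\sH).
\]
By \eqref{eq:simple}, any unbounded growth with $n$ must now come from the complexity term or from the minimizability gap.

\section{Conclusion}

The consistency bounds of cross-entropy score-based surrogates need not grow with the number of classes. We determined the optimal bound exactly for $\mu\ge2$. For $\mu<2$ we determined it to first order at zero and within a factor of $10$ everywhere, but we do not have a closed form at every error level. Our results concern the passage from surrogate error to abstention error. How hard it is to make the surrogate error small when $n$ is large is a separate question.

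\appendix

\section{Related work}
\label{app:related}

The closest results are those of \citet{source} and \citet{ce}. The latter treat standard classification and prove tightness for $\mu\in[0,1]$. \citet{char} give general error transformations for standard classification and also consider bounded hypothesis sets. Theorem~\ref{thm:general} shows that, for $\mu\in(1,2)$ and large $n$, a bound carrying the factor $n^{\mu-1}$ cannot be optimal in that setting either.

Other work obtains better guarantees by changing the surrogate. \citet{rta} give polyhedral surrogates with linear bounds for abstention with $c\le\frac12$. \citet{cao25} and \citet{mz} construct smooth surrogates with linear bounds. \citet{mont} propose a decoupled deferral surrogate whose constant, at a fixed weight per expert, is independent of the number of experts. \citet{bcc} determine the dimension dependence of Pinsker inequalities for Tsallis losses, which form a different family. We keep the losses $\sfL_\mu$ and their prediction rule unchanged.

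Our proofs use several known ideas. The reduction to the best score vector with a wrong prediction is the calibration function method \citep{bjm,st,ps}. The transfer of mass between two labels, and the function $\varphi$ below up to scaling, come from \citet{ce,source}. The pooling in Lemma~\ref{lem:pool} is isotonic regression for a tree order \citep{barlow}. The reduction to vertices in Theorem~\ref{thm:exact} resembles the analysis of polyhedral losses by \citet{fw}.

\section{Proofs for score-based abstention losses}

We begin with notation. Put $q=\mu-1$ and $\psi(a)=(a^q-1)/q$, with $\psi=\log$ if $q=0$. Let $\sS$ be the probability simplex in $\Rset^K$ and $\sS_j=\{s\in\sS:s_j=\max_ks_k\}$. An \emph{abstention weight vector} is a vector $w=(p,b)$ with $p$ a probability vector on $\mathcal Y$. It satisfies
\begin{equation}
\label{eq:w}
w\ge0,\qquad\textstyle\sum_kw_k\le W,\qquad\max_kw_k\ge b.
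\end{equation}
For any $w$ satisfying \eqref{eq:w}, define
\[
F_w(s)=\sum_{k:\,w_k>0}w_k\psi(s_k),\qquad V(w)=\max_{s\in\sS}F_w(s),
\]
\[
t(w,j)=\max_kw_k-w_j,\qquad d(w,j)=V(w)-\max_{s\in\sS_j}F_w(s).
\]
The function $F_w$ may equal $-\infty$ on the boundary of $\sS$. It is upper semicontinuous, so the maxima are attained. When $w$ and $j$ are fixed, $i$ denotes an index of largest weight, and we write
\[
u=w_i,\qquad v=w_j,\qquad t=u-v,\qquad M=u+v,\qquad d=d(w,j).
\]

\begin{lemma}
\label{lem:reduce}
Let $\sH$ be symmetric and complete, and let $\Gamma\ge0$ be non-decreasing and concave.
\begin{itemize}
\item[(a)] If $t(w,j)\le\Gamma(d(w,j))$ for all abstention weight vectors $w$ and all $j$, then $\Gamma$ is admissible.
\item[(b)] If $\Gamma$ is admissible, then $t(w,j)\le\Gamma(\e)$ for all such $w,j$ and all $\e>0$ with $\e\ge d(w,j)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x$, and let $w=(p(x),b)$, $s=s_h(x,\cdot)$ and $j=\hh(x)$. The conditional risks of $\labs$ and $\sfL_\mu$ are $1-w_j$ and $-F_w(s)$. As $h$ varies, $s$ ranges over the relative interior of $\sS$. The \emph{calibration gaps}, that is, the conditional risks minus their infima over $\sH$, are therefore $t(w,j)$ and $V(w)-F_w(s)\ge d(w,j)$. Their expectations over $x$ are $\Delta_{\labs}(h)$ and $\Delta_{\sfL_\mu}(h)$, so Jensen's inequality gives (a).

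For (b), take a distribution concentrated on one input, with conditional probabilities $p$. Mix a maximizer of $F_w$ over $\sS_j$ with a small amount of a positive probability vector whose unique largest entry is at $j$. This gives hypotheses with $\Delta_{\labs}(h)=t(w,j)$ and $\Delta_{\sfL_\mu}(h)\to d(w,j)$. The claim follows because $\Gamma$ is non-decreasing and is continuous on $(0,\infty)$.
\end{proof}

\subsection{Proof of the $\sH$-Consistency Bounds (Theorems~\ref{thm:main} and~\ref{thm:general})}
\label{app:main}

In this subsection, $w$ is any vector satisfying \eqref{eq:w}. For $\mu<2$, put $\nu=2-\mu=1-q$ and $\alpha=1/\nu$. Then $\psi$ is concave and increasing, and the Lagrange conditions show that $F_w$ is maximized over $\sS$ at
\begin{equation}
\label{eq:star}
s^*_k(w)=\frac{w_k^\alpha}{\|w\|^\alpha},\qquad\text{where }\|w\|=\Big(\sum_kw_k^\alpha\Big)^{1/\alpha}.
\end{equation}
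Equivalently, $w_k=\|w\|\,s^*_k(w)^{1-q}$. The first lemma identifies the maximizer over $\sS_j$.

\begin{lemma}[Best wrong prediction]
\label{lem:pool}
Let $\mu<2$ and $t>0$. There is a unique $\rho$ with
\[
\rho-v=\sum_{k\ne j}(w_k-\rho)_+,
\]
and $M/2\le\rho<u$. Let $P=\{j\}\cup\{k:w_k>\rho\}$, and let $\bar w$ equal $\rho$ on $P$ and $w$ elsewhere. Then $\bar s=s^*(\bar w)$ maximizes $F_w$ over $\sS_j$, and $d=V(w)-V(\bar w)$. Moreover, $\bar s_i=\bar s_j=:\tau\in[\frac1K,\frac12]$. If $\mu\ge1$, then $\tau\ge\frac M{2W}$.
\end{lemma}

\begin{proof}
The left side of the equation minus its right side is continuous and strictly increasing in $\rho$. It is at most $0$ at $M/2$ and equals $t>0$ at $u$. This proves the first claim and shows that $i\in P$. The vector $\bar w$ has the same sum as $w$, and its largest entry is $\rho$.

For $s\in\sS_j$ with $F_w(s)$ finite, the equation for $\rho$ gives
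\[
F_{\bar w}(s)-F_w(s)=\sum_{k\in P\setminus\{j\}}(w_k-\rho)\big(\psi(s_j)-\psi(s_k)\big)\ge0.
\]
Hence $F_w\le V(\bar w)$ on $\sS_j$. The vector $\bar s$ takes its largest value at every index of $P$. Thus $\bar s\in\sS_j$ and $F_w(\bar s)=F_{\bar w}(\bar s)=V(\bar w)$.

The largest entry $\tau$ of $\bar s$ occurs at least twice, so $\tau\in[\frac1K,\frac12]$. If $\mu\ge1$, then $\alpha\ge1$ and $\sum_k\bar w_k^\alpha\le\rho^{\alpha-1}W$. This gives $\tau\ge\rho/W\ge M/(2W)$.
\end{proof}

We now move mass from $j$ to $i$. For $z\in[0,1)$ and $\beta\in[0,1]$, define
\[
A(z)=\frac{\psi(1+z)-\psi(1-z)}2,\qquad B(z)=-\frac{\psi(1+z)+\psi(1-z)}2,
\]
\[
\varphi(\beta)=\sup_{0\le z<1}\{\beta A(z)-B(z)\}.
\]
Note that $\psi(\tau a)-\psi(\tau)=\tau^q\psi(a)$. Replacing the entries $(\tau,\tau)$ at $(i,j)$ by $(\tau(1+z),\tau(1-z))$ therefore changes $F_w$ by
\begin{equation}
\label{eq:move}
\tau^q\big(u\psi(1+z)+v\psi(1-z)\big)=\tau^q\big(tA(z)-MB(z)\big).
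\end{equation}
Applying this move to $\bar s$ and optimizing over $z$ gives
\begin{equation}
\label{eq:key}
d\ge\tau^qM\varphi(t/M).
\end{equation}

\begin{lemma}
\label{lem:phi}
Let $\mu<2$. Then $A(z)\ge z$ and $\varphi(\beta)\ge\min\{1,\alpha\}\beta^2/2$, and $\varphi(\beta)\sim\alpha\beta^2/2$ as $\beta\to0$. If $\mu\ge1$, then also $\beta^2\le2\nu\varphi(\beta)+\varphi(\beta)^2$.
\end{lemma}

\begin{proof}
By convexity, $A'(z)=\frac12\big((1+z)^{-\nu}+(1-z)^{-\nu}\big)\ge1$, with equality at $0$. So $A(z)\ge z$, and $A(z)\sim z$ as $z\to0$.

Let $\beta<1$. The function $\beta A-B$ is concave in $z$, and it is stationary when $\big(\frac{1+z}{1-z}\big)^\nu=\frac{1+\beta}{1-\beta}$. Its maximizer is thus $z_\beta=\tanh(\alpha\operatorname{artanh}\beta)$. It follows that $\varphi(0)=0$ and $\varphi'(\beta)=A(z_\beta)\ge z_\beta$, and that $\varphi'(\beta)\sim\alpha\beta$.

If $\alpha\le1$, concavity of $\tanh$ gives $z_\beta\ge\alpha\beta$. If $\alpha\ge1$, then $z_\beta\ge\beta$. Since $\sinh a\ge a$ for $a\ge0$, we also have
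\[
z_\beta\ge\tanh(\alpha\beta)\ge\frac{\alpha\beta}{\sqrt{1+\alpha^2\beta^2}}=\frac\beta{\sqrt{\nu^2+\beta^2}}.
\]
Integration gives the quadratic lower bound and $\varphi(\beta)\ge\sqrt{\nu^2+\beta^2}-\nu$, which rearranges to the last claim. The bounds extend to $\beta=1$ because $\varphi$ is non-decreasing.
\end{proof}

\begin{lemma}
\label{lem:invert}
Let $\mu\in[1,2)$. Suppose that real numbers $t,M,\tau,\e$ satisfy
\[
0\le t\le M,\qquad b\le M\le W,\qquad\tau\ge\max\Big\{\frac1K,\frac M{2W}\Big\},\qquad\e\ge\tau^qM\varphi(t/M).
\]
Then $t\le\Gamma_\mu(\e)$.
\end{lemma}

\begin{proof}
We have $M\tau^{-q}\le(2W)^qM^{1-q}\le2^qW$. Lemma~\ref{lem:phi} with $\beta=t/M$ gives
\begin{align}
t^2&\le2M\tau^{-q}\e\le2^\mu W\e,\label{eq:a}\\
t^2&\le2\nu M\tau^{-q}\e+(\tau^{-q}\e)^2\le2^\mu\nu W\e+(\tau^{-q}\e)^2.\label{eq:b}
\end{align}
For $\mu=1$, \eqref{eq:a} is the claim. For $\mu>1$, we must show that $t^2\le2^\mu\nu W\e+T^2$ for each of the three terms $T$ defining $\Theta_\mu(\e)$.

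For $T=\kappa^q\e$, this follows from \eqref{eq:b} and $1/\tau\le\kappa$. For $T=((2W)^q\e)^{1/\mu}$, it is trivial if $t\le T$. Otherwise $M>T$, so $\tau^{-q}\e\le T^\mu/M^q\le T$ and \eqref{eq:b} applies. For $T=\sqrt{2^\mu qW\e}$, it is \eqref{eq:a}, since $\nu+q=1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
The function $\Gamma_\mu$ is non-decreasing and concave. For $\mu\in(1,2)$ this holds because it is the geometric mean of $\e$ and
\[
2^\mu\nu W+\min\big\{\kappa^{2q}\e,\ (2W)^{2q/\mu}\e^{\nu/\mu},\ 2^\mu qW\big\},
\]
and both are non-negative, non-decreasing and concave. In Theorem~\ref{thm:general}, the conditional risks are again $1-w_j$ and $-F_w(s)$, with $w=w(x)$. By the proof of Lemma~\ref{lem:reduce}(a), both theorems follow once we show $t\le\Gamma_\mu(d)$ under \eqref{eq:w}. We may assume $t>0$, so that $i\ne j$ and $b\le M\le W$.

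\medskip\noindent\textbf{The Case Where $\mu\in[0,1)$.}
Here $q<0$ and $\tau\le\frac12$. By \eqref{eq:key} and Lemma~\ref{lem:phi}, $d\ge2^{-q}\alpha t^2/(2W)$. That is, $t^2\le2^\mu\nu Wd$.

\medskip\noindent\textbf{The Case Where $\mu\in[1,2)$.}
By Lemma~\ref{lem:pool} and \eqref{eq:key}, Lemma~\ref{lem:invert} applies with $\e=d$.

\medskip\noindent\textbf{The Case Where $\mu\ge2$.}
Now $q\ge1$ and $F_w$ is convex, so its maximum over $\sS$ is attained at the $i$th vertex. Decomposing $s\in\sS_j$ along its level sets writes it as a mixture of uniform distributions on sets $S\ni j$. These distributions lie in $\sS_j$. With $w(S)=\sum_{k\in S}w_k$, it follows that
\begin{equation}
\label{eq:convex}
q\,d(w,j)=u-\max_{S\ni j}\frac{w(S)}{|S|^q}.
\end{equation}
Let $j\in S$ and $|S|=k$. Then $w(S)\le kv+(k-1)t$. If $k-1>W/b$, we also have $w(S)\le W\le uW/b\le kv+tW/b$. In all cases,
\[
\frac{w(S)}{k^q}\le\frac{kv+t\min\{k-1,W/b\}}{k^q}\le v+\lambda_\mu t.
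\]
Hence $qd\ge(1-\lambda_\mu)t$.

\medskip
It remains to verify \eqref{eq:simple}. Its first line comes from the third term of $\Theta_\mu$. For $q\ge1$ and $k\le K$, the ratio $\min\{k-1,W/b\}/k^q$ is at most $1-1/K$ and at most $1-1/(1+W/b)$. This shows that $\lambda_\mu<1$ and gives the second line. Bernoulli's inequality gives $k^q\ge q(k-1)$, so $\lambda_\mu\le1/q$, which gives the third.
\end{proof}

\subsection{Proof of Optimality at All Error Levels (Theorem~\ref{thm:lower})}
\label{app:lower}

From now on, the weight vectors $w$ are abstention weight vectors. We first bound $d$ from above.

\begin{lemma}
\label{lem:upper}
In the setting of Lemma~\ref{lem:pool}, suppose that $v>0$. Then
\[
d\le\frac\alpha2\max_\omega\sum_{k\in P}s^*_k(\omega)^q\,\frac{(w_k-\rho)^2}{\omega_k},
\]
where $\omega$ ranges over the segment from $\bar w$ to $w$.
\end{lemma}

\begin{proof}
Let $\xi=w-\bar w$, which is supported on $P$ and sums to zero. For $a\in[0,1]$, put $\omega=\bar w+a\xi$, $s=s^*(\omega)$ and $g(a)=V(\omega)$. The entries of $\omega$ on $P$ are at least $v>0$, so $g$ is smooth. With all sums taken over $P$, \eqref{eq:star} gives $g'(a)=\sum_k\xi_k\psi(s_k)$ and
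\[
g''(a)=\alpha\sum_k\xi_ks_k^q\Big(\frac{\xi_k}{\omega_k}-\sum_l\frac{s_l\xi_l}{\omega_l}\Big)
=\alpha\sum_k\frac{s_k^q\xi_k^2}{\omega_k}-\frac\alpha{\|\omega\|}\Big(\sum_ks_k^q\xi_k\Big)^2.
\]
Since $\bar s$ is constant on $P$, we have $g'(0)=0$. Thus $d=g(1)-g(0)\le\frac12\max g''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound holds because $\Gamma_\mu$ and the constant $1$ are admissible. For the lower bound, let $\e>0$. We use two families of distributions.

\medskip\noindent\textbf{Two Labels.}
Let $p=(a,1-a,0,\dots,0)$ and $j=1$. As $a$ goes from $0$ to $1$, $t(w,1)$ goes continuously from $1$ to $0$. So any given $t\in(0,\frac14]$ is attained. Since $u\ge\frac12$, we then have $v\ge\frac14$ and $u/v\le2$.

The set $P$ has at most three elements. Their weights lie in $[v,u]$ and have mean $\rho$, so $\sum_{k\in P}(w_k-\rho)^2\le\frac23t^2$. Each $\omega$ in Lemma~\ref{lem:upper} has at most three non-zero entries, all at most $u$, and $\omega_k\ge v$ on $P$. For $k\in P$, we have $s_k^*(\omega)^q\le1$ if $q\ge0$. If $q\in[-1,0)$, then $\alpha<1$ and $s_k^*(\omega)^q\le1/s_k^*(\omega)\le3(u/v)^\alpha\le6$. Hence $d\le2\alpha t^2/v\le8\alpha t^2$, and Lemma~\ref{lem:reduce}(b) gives
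\begin{equation}
\label{eq:low1}
\Gamma^*_\mu(\e)\ge\min\big\{\tfrac14,\sqrt{\nu\e/8}\big\}.
\end{equation}

\medskip\noindent\textbf{Many Equally Likely Labels.}
Let $\mu\in(1,2)$ and $L=\min\{n-1,\lfloor1/b\rfloor\}\ge1$. Since $\kappa=\min\{n+1,2+2/b\}$, we have $L\le N\le\kappa\le6L$.

For an integer $1\le l\le L$, take $w=w^l$ and $j=n$. Then $v=0$ and $t=u=1/l$. Let $s=s^*(w)$. Its largest entry is $s_1\le1/l$, and $s_j=0$. With $e_j$ the $j$th basis vector, $(s+s_1e_j)/(1+s_1)$ lies in $\sS_j$. Therefore, by \eqref{eq:star},
\[
d\le\frac{1-(1+s_1)^{-q}}q\sum_kw_ks_k^q\le s_1\|w\|=u\,s_1^q\le l^{-\mu}.
\]
So $\Gamma^*_\mu(l^{-\mu})\ge1/l$. By concavity, $\Gamma^*_\mu(\e)\ge l^q\e$ whenever $\e\le l^{-\mu}$.

For $\e\le1$, choose $l=\min\{L,\lfloor\e^{-1/\mu}\rfloor\}$. Then $l\ge\kappa/6$ or $l\ge\frac12\e^{-1/\mu}$. Since $(2W)^{q/\mu}\le2$, we obtain
\begin{equation}
\label{eq:low2}
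6\,\Gamma^*_\mu(\e)\ge\min\{\kappa^q\e,\,2\e^{1/\mu}\}\ge\Theta_\mu(\e)\qquad(\e\le1).
\end{equation}
For $\e\ge1$, the choice $l=1$ gives $\Gamma^*_\mu(\e)=1$.

\medskip
If $\Gamma^*_\mu(\e)\ge\frac14$, the lower bound of the theorem is immediate. Otherwise, \eqref{eq:low1} gives $2^\mu\nu W\e\le8\nu\e\le64\,\Gamma^*_\mu(\e)^2$. Adding the square of \eqref{eq:low2} when $\mu>1$ gives $\Gamma_\mu(\e)^2\le100\,\Gamma^*_\mu(\e)^2$. The last statement of the theorem follows from Theorem~\ref{thm:main}, \eqref{eq:low1}, \eqref{eq:low2} and $N\le\kappa\le6N$.
\end{proof}

\subsection{Proof of the Exact Leading Constant (Theorem~\ref{thm:const})}
\label{app:const}

\begin{proof}
Call $w$ \emph{tied} if its largest entry $u$ occurs at least twice. Define
\[
G(w)=u\Big(\sum_k(w_k/u)^\alpha\Big)^q=u^{2-\alpha}\|w\|^{\alpha-1}=\frac u{s_i^*(w)^q}.
\]
The vectors $w^r$ with $r\in I\setminus\{1\}$ are tied, and $C_\mu=4\nu\max_{r\in I\setminus\{1\}}G(w^r)$. If $c\le\frac12$, then $I\setminus\{1\}=\{1/b\}$, which gives the stated special case.

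\medskip\noindent\textbf{The Worst Tie.}
We show that $4\nu G(w)\le C_\mu$ for every tied $w=(p,b)$. The quantity $(\sum_kw_k^\alpha)^q$ does not decrease when $p$ is replaced by a vector that majorizes it. Indeed, either $\alpha\ge1$ and $q\ge0$, or $\alpha<1$ and $q<0$. Let $r=1/u$, so that $r\le N$. All entries of $p$ are at most $u$, so $p^r$ majorizes $p$ and $G(w)\le G(w^r)$.

If $c<\frac12$, then $u\ge b>\frac12$, so the tie involves abstention. Hence $r=1/b=N$, and we are done. If $c\ge\frac12$, a tie forces $u\le\frac12$, so $r\in[2,N]$. For $\alpha\le2$, we have $G(w^r)\le G(w^2)$, because $u^{2-\alpha}$ is non-decreasing in $u$ and $p^2$ majorizes $p^r$. For $\alpha>2$, consider $r\in[l,l+1]\cap[2,N]$ with $l$ an integer. There $w^r$ is affine in $u=1/r$, and
\[
G(w^r)^{1/(\alpha-1)}=\|w^r\|\big/u^{(\alpha-2)/(\alpha-1)}
\]
is a positive convex function of $u$ divided by a positive concave one. It is therefore quasi-convex and is largest at an endpoint. The endpoints belong to $I\setminus\{1\}$.

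\medskip\noindent\textbf{Upper Bound.}
Take any sequence of pairs $(w,j)$ with $0<t\to0$, and pass to a subsequence on which $i,j$ are fixed and $w$ converges. Its limit $w^\circ$ is tied, with largest entry $u^\circ\ge b$. Also $\bar w\to w^\circ$, since the entries of $\bar w$ and $w$ differ by at most $t$. By \eqref{eq:key} and Lemma~\ref{lem:phi},
\[
d\ge(1-o(1))\,s_i^*(w^\circ)^q\,\frac{\alpha t^2}{4u^\circ}=(1-o(1))\frac{t^2}{4\nu G(w^\circ)}\ge(1-o(1))\frac{t^2}{C_\mu}.
\]
So for each $\eta>0$ there is $t_0>0$ such that $t^2\le(C_\mu+\eta)d$ whenever $t\le t_0$. Appendix~\ref{app:main} shows that $t^2\le8d$ always, so $t\le8d/t_0$ when $t>t_0$. By Lemma~\ref{lem:reduce}(a), the function $\sqrt{(C_\mu+\eta)\e}+8\e/t_0$ is admissible. Hence $\limsup_{\e\downarrow0}\Gamma^*_\mu(\e)^2/\e\le C_\mu$.

\medskip\noindent\textbf{Lower Bound.}
Let $r$ attain the maximum in $C_\mu$, and let $t>0$ be small. If $r\ge2$, take $w=w^r+\frac t2(e_1-e_2)$ and $j=2$. If $r<2$, then $w^r=(b,c,0,\dots,0,b)$ with $c<b$, and we take $w=w^r+t(e_1-e_2)$ and $j=n+1$. In both cases $t(w,j)=t$, $P=\{1,j\}$, and $|w_k-\rho|=t/2$ on $P$. Lemma~\ref{lem:upper} gives
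\[
d\le(1+o(1))\frac{\alpha t^2}{4G(w^r)}=(1+o(1))\frac{t^2}{C_\mu}.
\]
By Lemma~\ref{lem:reduce}(b), $\liminf_{\e\downarrow0}\Gamma^*_\mu(\e)^2/\e\ge C_\mu$.
\end{proof}

\subsection{Proof of the Exact Optimal Bound (Theorem~\ref{thm:exact})}
\label{app:exact}

\begin{proof}
By \eqref{eq:convex}, the points \eqref{eq:points} are the pairs $(d(w^r,j),t(w^r,j))$. Let $\Gamma$ be the function described in the theorem. Since $d=0$ implies $t=0$, Lemma~\ref{lem:reduce}(b) gives $\Gamma^*_\mu\ge\Gamma$. We show that $\Gamma$ is admissible.

Fix $w$ and $j$. Let $Q$ be the polytope of abstention weight vectors whose $i$th entry is largest. Consider a vertex of $Q$, with largest entry $u'$. At most one label has weight in $(0,u')$, since mass could be moved in both directions between two such labels. If $u'=b$, it follows that $1/b\le n$ and that the vertex is $w^N$ up to a permutation of the labels. If $u'>b$, no label has weight in $(0,u')$. Otherwise, mass could be moved in both directions between that label and, in equal shares, the labels of weight $u'$. The vertex is then a permutation of $w^l$ for an integer $l\le N$.

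Thus $w=\sum_a\pi_aw^{(a)}$ is a convex combination of vectors $w^{(a)}\in Q$, each a permutation of some $w^r$ with $r\in I$. On $Q$, $t(\cdot,j)$ is affine. By \eqref{eq:convex}, $d(\cdot,j)$ is a minimum of affine functions on $Q$, so it is concave there. Therefore
\[
t(w,j)=\sum_a\pi_at(w^{(a)},j)\le\sum_a\pi_a\Gamma\big(d(w^{(a)},j)\big)\le\Gamma\Big(\sum_a\pi_ad(w^{(a)},j)\Big)\le\Gamma\big(d(w,j)\big).
\]
By Lemma~\ref{lem:reduce}(a), $\Gamma=\Gamma^*_\mu$.

Now let $n\ge1+1/b$. Then $N=1/b$, and each $w^r$ with $r\in I$ has a label of weight zero. Further labels of weight zero do not change the points \eqref{eq:points}, so $\Gamma^*_\mu$ does not depend on $n$. Take $w=w^N$ and $j=n$. Then $t=b$, and the largest value of $w(S)$ over sets $S\ni j$ of size $k$ is $b\min\{k-1,W/b\}$. So $qd=(1-\lambda_\mu)t$, that is, $t=\Gamma_\mu(d)$. By concavity, $\Gamma^*_\mu=\Gamma_\mu$ on $[0,d]$.

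Finally, let $\mu=2$, $c\le\frac25$ and $n\ge3$, so that $I=\{1,1/b\}$. Apart from the origin, $w^1=(1,0,\dots,0,b)$ gives the points $(\frac c2,c)$ and $(\frac{1+c}3,1)$. The vector $w^{1/b}=(b,c,0,\dots,0,b)$ gives $(\frac{b-c}3,b-c)$ and $(\frac b3,b)$. The last point uses $\frac{2b}3\ge\frac{2b+c}4$, which is equivalent to $c\le\frac25$. The envelope of these points has slope $3$ up to $\frac b3$, then slope $\frac32$ up to $\frac{1+c}3$, and is constant afterwards.
\end{proof}

\subsection{Proof of the Bounds for Bounded Scores (Theorem~\ref{thm:bounded})}
\label{app:bounded}

\begin{proof}
Let $R=e^{2\Lambda}$ and $\theta=WK/R$. The available softmax vectors form the set
\[
\sS^R=\{s\in\sS:s_k\le Rs_l\text{ for all }k,l\},
\]
which is compact, convex and invariant under permutations. Every index can still be predicted, so the calibration gap of $\labs$ is $t(w,j)$. Let $D$ be the surrogate calibration gap of a hypothesis predicting $j$.

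\medskip\noindent\textbf{Upper Bound.}
By Jensen's inequality, it suffices to show that $t\le\theta+\Gamma_\mu(\frac32D)$. We may assume $t>\theta$. Then $\theta<1$, so $n-1<R$.

Let $\bar s$ maximize $F_w$ over $\sS^R\cap\sS_j$. We can arrange that $\bar s_i=\bar s_j$ in two steps. First, swap $\bar s_i$ with the largest entry outside position $j$. This does not decrease $F_w$, because $w_i$ is the largest weight. Second, average the resulting vector with its copy in which entries $i$ and $j$ are swapped. The copy has no smaller value of $F_w$, so by concavity neither does the average. The average lies in $\sS^R\cap\sS_j$. Put $\tau=\bar s_i=\bar s_j\in[\frac1K,\frac12]$.

Let $\pi\in\sS^R\cap\sS_j$ be proportional to $R$ at $i,j$ and to $1$ elsewhere. Optimality of $\bar s$ gives $\sum_kw_k\bar s_k^{\,q-1}(\pi_k-\bar s_k)\le0$. Hence
\[
M\tau^{q-1}\frac R{2R+n-1}\le\sum_kw_k\bar s_k^{\,q}\le W\tau^q,
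\qquad\text{so}\qquad\tau\ge\frac M{3W}.
\]

For $z\in[0,1)$, apply the move \eqref{eq:move} to $\bar s$. Then raise every entry below $\tau(1+z)/R$ to that value, and call the result $f$. Raising entries does not decrease $F_w$. Since $\bar s_k\ge\tau/R$, each entry other than $i,j$ rises by at most $z\tau/R$, and entry $j$ rises by at most $2z\tau/R$. So $\sum_kf_k=1+\eta$ with $0\le\eta\le Kz\tau/R$, and $f/(1+\eta)\in\sS^R$.

Since $q\ge0$ and $f_k\le2\tau$,
\[
\psi(f_k)-\psi\Big(\frac{f_k}{1+\eta}\Big)\le f_k^q\log(1+\eta)\le(2\tau)^q\eta.
\]
Normalizing thus lowers $F_w$ by at most $W(2\tau)^q\eta\le\tau^q\theta z\le\tau^q\theta A(z)$, where we used $2^q\tau\le1$. Therefore $D\ge\tau^q\big((t-\theta)A(z)-MB(z)\big)$ for every $z$. Taking the supremum and using $q\le1$,
\[
\tfrac32D\ge\big(\tfrac32\tau\big)^qM\varphi\Big(\frac{t-\theta}M\Big).
\]
Lemma~\ref{lem:invert}, applied to $t-\theta$, $M$, $\frac32\tau$ and $\frac32D$, gives the claim.

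\medskip\noindent\textbf{Lower Bound.}
Take a single input with the two-label weight vector of Appendix~\ref{app:lower}. Thus $j=1$, $t(w,1)=t$ and $v\ge\frac14$. Choose scores maximizing $F_w$ over the cube. Let $s$ be their softmax, $\tau=\max_ks_k$ and $\sigma=\sum_kw_ks_k^q$. The derivative of $F_w$ with respect to the $k$th score is $g_k=w_ks_k^q-\sigma s_k$, and $\sum_kg_k=0$.

Suppose that $s_1<\tau$. Then the first score is below $\Lambda$, so $g_1\le0$. This gives $v\le\sigma s_1^{1-q}\le\sigma\tau^{1-q}$. If $g_k>0$, then $w_k>0$ and the $k$th score equals $\Lambda$. So $k\in\{2,n+1\}$, $s_k=\tau$, and
\[
g_k\le u\tau^q-\sigma\tau\le\sigma\tau\,t/v.
\]
Each of the $n-2$ labels $3,\dots,n$ has weight zero, so it has $g_k\le-\sigma\tau/R$. Summing over $k$ gives $(n-2)/R\le2t/v\le8t$, contrary to the choice of $t$.

Hence $s_1=\tau$. Mix $s$ with a small amount of a vector in $\sS^R$ whose unique largest entry is the first. The resulting hypotheses predict label $1$, so $\Delta_{\labs}(h)=t$, and $\Delta_{\sfL_\mu}(h)$ is arbitrarily small.
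\end{proof}

\end{document}
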